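# A Representation Theorem for Modular Structural Causal Models: Complete Inequality Constraints Inside Feedback Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which observational and interventional distributions a *modular structural causal model (mSCM)* with finite state spaces can produce. Inside a feedback loop, σ-separation gives no answer. We show that global compatibility forces *loop inequalities* between different experiments, and we prove a converse. Any kernels that satisfy these inequalities are the interventional distributions of an mSCM with the given graph, once $n$ copies are run together with private noise and $O(\log n)$ shared bits, outside a flagged event of probability $O(1/n)$. It follows that all linear constraints of a cyclic graph on conditional mutual informations come from one condition: a cooperative game played by the loops has a non-empty *core*. The same core gives sharp bounds on simultaneity bias. Latent confounders are treated in closed form when confounded variables are parents of each other, and as explicit nodes otherwise.

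## 1 INTRODUCTION

A causal graph is useful to the extent that we know what it forbids. For acyclic graphs without confounders the answer is classical. The distributions of a structural causal model (SCM) factorize into one Markov kernel per node, and every choice of kernels comes from an SCM (see [5, 14]). With feedback both statements fail.

Most work on cyclic graphs concerns conditional independence. The d-separation criterion holds for linear models [20] and for discrete models under a unique solvability assumption [15, 13, 8]. A different criterion applies when all solutions are counted and the result is renormalized [6]. Forré and Mooij [8, 9] introduced mSCMs, in which every loop has its own mechanism and nested mechanisms are *globally compatible* (see also [2]). These models allow multiple equilibria and obey *σ-separation*, on which the causal discovery algorithm of [9] is built. However, a strongly connected graph has no non-trivial σ-separations. This leaves open what the wiring of a loop, and global compatibility itself, say about data.

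Some necessary conditions are known. In discrete games, the probability of an outcome is at most the probability that it is an equilibrium [4]. The closest work is by Richardson, Peters and Halpern [17], who show that independent mechanisms imply $\sum_vH(X_v\mid X_{\mathrm{Pa}(v)})\le H(X_V)$ on any directed graph, with a version for hypergraphs. For acyclic models with latent variables see [3, 16]. We know of no converse to such inequalities for cyclic graphs.

Our first contribution is a family of *loop inequalities*, valid for every finite mSCM. They bound the failure of d-separation and make global compatibility testable without experiments.

The second and main contribution is a *representation theorem*. From kernels that satisfy the inequalities we construct one globally compatible model that reproduces all experiments at once. The theorem has the form of a coding theorem, with many copies and added noise. Some such enlargement is unavoidable (Example 4.1).

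Thirdly, we deduce which linear inequalities between conditional mutual informations hold for all finite mSCMs with a given graph, and how far conditioning can be from intervening inside a loop. This yields a test for cyclic graphs that needs no faithfulness assumption.

Several tools are borrowed. The inequalities come from Finner's theorem [7], which [16] applied to acyclic networks. The duality step is the one behind the Bondareva–Shapley theorem [18] and the box theorem of [1]; for cores in information theory see [11]. The construction uses random binning [19, 12] and a likelihood-weighted choice as in [21]. The new element is a priority rule that makes the random codes of all overlapping loops exactly compatible.

## 2 THEORY

### 2.1 MSCMS AND THEIR KERNELS

Let $G^+$ be a finite directed graph on observed nodes $V$ and parentless latent nodes $U$, in which every observed node has a latent parent. We write $a\leftrightarrow b$ if distinct $a,b\in V$ share a latent parent, and call $G^+$ *unconfounded* if there is no such pair. For $T\subseteq V$, let $\partial T$ be the set of observed parents of $T$ outside $T$, and let $\bar T:=T\cup\partial T$.

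A *loop* is a non-empty subset of $V$ that induces a strongly connected subgraph. Single nodes are loops. The maximal loops inside $T$ are the *components* of $T$. We put $d:=|V|$ and let $m$ be the number of loops. Logarithms have base 2, and $r(T):=\sum_{v\in T}r_v$.

**Definition 2.1** (mSCM, [8, 9]). An mSCM with graph $G^+$ consists of state spaces $\mathcal X_v$, independent latent variables $E=(E_u)_{u\in U}$, and a measurable mechanism $g_S(x_{\partial S},e)\in\mathcal X_S$ for every loop $S$. The mechanism $g_S$ depends on $e$ only through the latent parents of $S$. For all loops $S'\subseteq S$ and all $x,e$ we require *global compatibility*:
$$g_S(x_{\partial S},e)=x_S\implies g_{S'}(x_{\partial S'},e)=x_{S'}.$$
The mSCM is *finite* if all $\mathcal X_v$, $v\in V$, are finite. The latent spaces are unrestricted.

Under the intervention $\mathrm{do}(x_{V\setminus T})$, the variables $X_T$ are obtained by applying the mechanisms of the components of $T$ in topological order. The *kernel* of $T$ is
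$$K_T(x):=\mathbb P\big(X_T=x_T\mid \mathrm{do}(x_{V\setminus T})\big).$$
It depends only on $x_{\bar T}$, and $K_V$ is the observational distribution.

**Definition 2.2** (Loop-confounded graphs). The graph $G^+$ is *loop-confounded* if $a\leftrightarrow b$ implies both $a\to b$ and $b\to a$.

**Remark 2.3.** This class contains all unconfounded graphs. It also contains the complete directed graph with any latent structure. In a loop-confounded graph, distinct components of a set $T$ share no latent parent, so $K_T$ is the product of their kernels. The kernels of the loops therefore describe all perfect interventions.

### 2.2 THE LOOP INEQUALITIES

**Definition 2.4** (Fractional partitions). A non-empty set $S\subseteq T$ is *detached in $T$* if no edge $\leftrightarrow$ joins $S$ to $T\setminus S$. A *fractional partition* of $T$ assigns weights $w_S\ge0$ to sets detached in $T$ such that $\sum_{S\ni v}w_S=1$ for every $v\in T$.

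**Theorem 2.5** (Loop inequalities, see Section A). *Consider a finite mSCM with any graph. For $S\subseteq T$ we have $K_T\le K_S$. For every fractional partition $w$ of $T$ and every $x$,*
$$K_T(x)\le\prod_SK_S(x)^{w_S}.\tag{1}$$

**Corollary 2.6** (see Section A). *Let $A,B,Z\subseteq V$ be disjoint, with $A$ and $B$ d-separated by $Z$ in $G^+$. Then the graph determines a partition $Z=Z_1\,\dot\cup\,Z_2$ such that every finite mSCM with this graph satisfies*
$$I(X_A;X_B\mid X_Z)\le I(X_{Z_1};X_{Z_2}).$$

### 2.3 THE REPRESENTATION THEOREM

We now start from kernels and look for a model.

**Definition 2.7** (Loop systems). A *loop system* $K$ on finite spaces $\mathcal X_v$ consists of a Markov kernel $K_S(x)$ from $x_{\partial S}$ to $x_S$ for every loop $S$, such that $K_C(x)>0$ implies $K_S(x)>0$ for all loops $S\subseteq C$.

It *satisfies the loop inequalities* if (1) holds for every loop $T$ and every fractional partition of $T$ into proper sub-loops. It does so *strictly* if these inequalities are strict whenever $K_T(x)>0$.

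The product $K\otimes K'$ runs two systems side by side. Each node carries a pair of values, and the kernels are multiplied. One auxiliary system supplies shared randomness.

**Definition 2.8** (Shared bits). For a loop $C$ with $|C|\ge2$, the system $B^C$ gives one bit to each node of $C$ and a constant to all other nodes.

1. If $S\supseteq C$, then $B^C_S$ sets all bits to the outcome of one fair coin.
2. Otherwise $B^C_S$ is deterministic. It sets the bit of $v\in S\cap C$ to 1 exactly if a directed path leads to $v$ from a node of $C\setminus S$ with bit 1, with all later nodes in $S\cap C$.

Let $B$ be the product of all $B^C$.

**Definition 2.9** (Realisation). An mSCM *realises $K$ with error $\varepsilon$* if, for some $N$, its state spaces are $(\mathcal X_v\times\{1,\dots,N\})\cup\{\dagger\}$ and every loop $S$ behaves as follows.

1. On an input $(x_{\partial S},i_{\partial S})$, it returns each $(x_S,i_S)$ with probability exactly $(1-\varepsilon)K_S(x)N^{-|S|}$.
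2. With the remaining probability, and on every input containing $\dagger$, it returns $\dagger$ at all of its nodes.

The symbol $\dagger$ flags a failure. The coordinates $i_v$ are *private noise*: under every intervention they are uniform at the non-intervened nodes, and they do not affect the distribution of anything else.

**Theorem 2.10** (Representation, see Section B). *Let $G^+$ be loop-confounded and let $K$ be a loop system. The following are equivalent.*

1. *$K$ satisfies the loop inequalities.*
2. *There are integers $b_n=O(\log n)$ such that, for every $n\ge2$, some mSCM with graph $G^+$ realises $K^{\otimes n}\otimes B^{\otimes b_n}$ with error $1/n$.*

*If the inequalities hold strictly, no shared bits are needed: for some $c>0$ and all large $n$, the system $K^{\otimes n}$ is realised with error $2^{-cn}$.*

Loop systems that satisfy the inequalities thus play the role for mSCMs that causal Bayesian networks play for acyclic SCMs. Theorem B.2 gives a version without repetition.

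### 2.4 OBSERVATIONAL DATA AND THE CORE

The *profile* of a finite distribution $P$ is the vector
$$\iota(P):=\big(I(X_a;X_b\mid X_Z)\big)_{a\ne b,\ Z\subseteq V\setminus\{a,b\}}.$$
The σ-separation criterion says which entries must vanish. We now consider the whole vector. The profile $\iota(M)$ of an mSCM is that of its observational distribution.

**Definition 2.11** (Core and bias). For a loop $S$ put $\nu(S):=H(X_S\mid X_{\partial S})$. The *core* of $P$ is the set of $r\in\mathbb R^V$ with
$$r(V)=H(X_V),\qquad r(S)\ge\nu(S)\quad\text{for all loops $S$ detached in $V$}.$$
For an mSCM $M$ with observational distribution $P$, the *simultaneity bias* of $S$ is
$$\beta_M(S):=\mathbb E\log\frac{P(X_S\mid X_{\partial S})}{K_S(X)}\ge0.$$

The bias is the Kullback–Leibler divergence between conditioning on the inputs of $S$ and intervening on them.

The profile determines $T\mapsto H(X_T)$ up to an additive set function, and such a function shifts $r$ and $\nu$ equally. Hence non-emptiness of the core, and the possible excesses $r(S)-\nu(S)$, depend only on the profile.

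**Theorem 2.12** (Core criterion, see Section C). *Let $G^+$ be loop-confounded.*

1. *For every finite mSCM $M$ with graph $G^+$, the core contains an $r$ with $\beta_M(S)\le r(S)-\nu(S)$ for all loops $S$ detached in $V$.*
2. *Let $P$ be any finite distribution and let $r$ lie in its core. Then there are finite mSCMs $M_n$ with graph $G^+$ such that, for all those loops,*
$$\tfrac1n\,\iota(M_n)\to\iota(P),\qquad \tfrac1n\,\beta_{M_n}(S)\to r(S)-\nu(S).$$

**Corollary 2.13** (Completeness, see Section C). *Consider a homogeneous linear inequality between the entries of the profile.*

1. *For loop-confounded $G^+$, it holds for all finite mSCMs with graph $G^+$ if and only if it holds for all finite distributions with non-empty core.*
2. *For arbitrary $G^+$, it holds for all finite mSCMs with graph $G^+$ if and only if it holds for the $V$-marginals of all finite distributions on $U\cup V$ with non-empty core. Here the core refers to the unconfounded graph in which every node of $G^+$ is observed.*

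## 3 ALGORITHM

Like [9], we score a graph by a loss. For loop-confounded $G^+$ we use the linear program
$$\mathcal L(G^+,P):=\min\{r(V): r(S)\ge\nu(S)\text{ for all loops $S$ detached in }V\}-H(X_V).$$
By duality, $\mathcal L=\max_w\sum_Sw_S\nu(S)-H(X_V)$, where $w$ ranges over the fractional partitions of $V$ into loops. The partition into components shows that $\mathcal L\ge0$, and $\mathcal L=0$ exactly if the core is non-empty. For an acyclic graph, $\mathcal L$ is the Kullback–Leibler divergence from $P$ to the Bayesian network model. In general the program may have exponentially many constraints.

Given the empirical distribution $\hat P$ of $s$ independent samples, we reject $G^+$ if $\mathcal L(G^+,\hat P)>s^{-1/4}$.

**Theorem 3.1.** *On fixed finite state spaces, the probability of rejecting the true graph tends to 0 uniformly over its mSCMs. If $P$ violates any homogeneous linear inequality on profiles that is valid for $G^+$, the probability of rejecting $G^+$ tends to 1.*

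*Proof.* The largest error of the empirical entropies is $O_P(s^{-1/2}\log s)$, uniformly in $P$. Since $\sum_Sw_S\le d$, the error of $\mathcal L$ is at most $2d+1$ times as large. In the first case $\mathcal L(G^+,P)=0$ by Theorem 2.12. In the second case $\mathcal L(G^+,P)>0$ by Corollary 2.13. ∎

## 4 EXAMPLES

All graphs in this section are unconfounded.

**Example 4.1** (Noisy gears). On a directed $d$-cycle, let each node negate the bit of its parent with probability $(1+\theta)/2$ and copy it otherwise, where $0<\theta<1$. Then $\sum_x\prod_vK_v(x)=1+(-\theta)^d$. So a distribution $K_V\le\prod_vK_v$ exists exactly if $d$ is even. This quantifies the gear analogy of [9].

For $d=2$, the choice $K_V=K_1K_2/(1+\theta^2)$ satisfies the inequalities strictly, yet no *binary* mSCM has these kernels. Both nodes must use the negation map with positive probability. Neither can then use the identity, since the resulting pair of equations has no solution. Thus $(0,0)$ is a solution only when both maps are constant, and then it is the only one. This forces $K_V=K_1K_2$ at $(0,0)$. Theorem 2.10 shows that such obstructions disappear on larger state spaces.

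**Example 4.2** (Cycles). On a directed cycle, the core is non-empty exactly if $\sum_vH(X_v\mid X_{v-1})\le H(X_V)$. So the inequality of [17] is complete here in the sense of Corollary 2.13. For the four-cycle, which [9] uses to distinguish d- from σ-separation, it reads
$$I(X_1;X_3\mid X_2,X_4)+I(X_2;X_4\mid X_1)+I(X_2;X_4\mid X_3)\le I(X_2;X_4).$$
Take independent fair bits $c,c'$ and put $X_2=X_4=c$, $X_1=X_3=(c,c')$. The inequality holds, and its first and last terms both equal 1. Hence the constant 1 in Corollary 2.6 is optimal.

For the two-cycle we get $\beta(\{1\})+\beta(\{2\})\le I(X_1;X_2)$, and every split of this budget is attained in the limit.

**Example 4.3** (Global compatibility is testable). Consider $1\rightleftarrows2\to3\to4\to5\to1$. Let $X_3,X_5$ be constant and let $X_1=X_2=X_4$ be a fair bit. This solves node-wise equations with independent noise: nodes 1 and 2 copy each other, and $X_4=E_4$. It satisfies σ-separation and $\sum_v\nu(\{v\})\le H(X_V)$. But $\nu(\{1,2\})+\nu(\{4\})=2>H(X_V)$, so the core is empty. No mSCM with this graph produces this distribution, or any sufficiently close one.

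**Example 4.4** (The inside of a loop matters). For $A\subseteq V$ with $|A|\ge2$, take uniform bits conditioned on even parity on $A$. If some $v\in A$ has all of $A\setminus\{v\}$ as parents, an mSCM generates this distribution. Otherwise $\sum_v\nu(\{v\})=d>H(X_V)$. So two graphs with the same constraints have the same adjacencies and unshielded colliders. In contrast, all strongly connected graphs on $V$ have the same σ-separations.

**Example 4.5** (Continuous variables behave differently). On the three-cycle the criterion reads $I(X_1;X_2\mid X_3)\le I(X_1;X_2)$. Consider $X_v=-\theta X_{v-1}+E_v$ with standard normal noise and $0<\theta<1$. Its partial correlations are $-\theta/(1+\theta^2)$ and its correlations are $-\theta/(1+\theta+\theta^2)$, so it violates the inequality. No finite mSCM on this cycle can approximate its profile, even up to scale.

## 5 CONCLUSION

For finite mSCMs on loop-confounded graphs, the loop inequalities and the support condition are all the constraints between experiments that survive the enlargement in Theorem 2.10. On observational data they reduce to a core condition, which is complete for linear constraints on conditional mutual informations and gives sharp bounds on simultaneity bias.

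We have not characterised the model on a fixed state space. For general confounding, our observational criterion keeps the latent variables explicit. Removing these two limitations, and finding an efficient search over graphs, remain open.

# SUPPLEMENTARY MATERIAL

## A THE LOOP INEQUALITIES

We use Finner's inequality [7] in the following form. Let the $E_u$ be independent, let each event $F_j$ be determined by $(E_u)_{u\in U_j}$, and let $w_j>0$ satisfy $\sum_{j:u\in U_j}w_j\le1$ for all $u$. Then $\mathbb P(\bigcap_jF_j)\le\prod_j\mathbb P(F_j)^{w_j}$.

*Proof of Theorem 2.5.* Fix $x$. Let $F_T$ be the event that $g_C(x_{\partial C},E)=x_C$ for all components $C$ of $T$. Induction along a topological order gives $K_T(x)=\mathbb P(F_T)$. The event $F_T$ is determined by the latent parents of $T$.

If $S\subseteq T$, every component of $S$ lies in a component of $T$. Global compatibility gives $F_T\subseteq F_S$, and so $K_T\le K_S$.

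Let the latent node $u$ have a child $v\in T$. Every set detached in $T$ that has $u$ as a parent contains $v$. These sets therefore have total weight at most 1, and Finner's inequality yields (1). ∎

*Proof of Corollary 2.6.* Let $W^+$ be the set of ancestors of $A\cup B\cup Z$ in $G^+$, including these nodes, and put $W:=W^+\cap V$. The moral graph on $W^+$ joins each node to its parents and joins any two parents of a common child. In this graph $Z$ separates $A$ from $B$ (see [10], and [20] for cycles).

Let $A^+$ be the set of nodes connected to $A$ in the moral graph after deleting $Z$. Let $Z_1$ consist of the nodes of $Z$ with a parent in $A^+$, and put
$$Z_2:=Z\setminus Z_1,\qquad T_1:=(A^+\cap V)\cup Z_1,\qquad T_2:=W\setminus T_1.$$
All parents of $T_1$ lie in $A^+\cup Z$, and no parent of $T_2$ lies in $A^+$. Hence $T_1$ and $T_2$ share no latent parent, $\partial T_1\subseteq Z_2$, and $\partial T_2\subseteq Z_1$.

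Since $W$ is ancestral, (1) gives $P(x_W)\le K_{T_1}(x)K_{T_2}(x)$. Cross-entropy is at least entropy, so
$$H(X_W)\ge H(X_{T_1}\mid X_{Z_2})+H(X_{T_2}\mid X_{Z_1}).$$
By the chain rule this is $I(X_{T_1\setminus Z};X_{T_2\setminus Z}\mid X_Z)\le I(X_{Z_1};X_{Z_2})$. The claim follows because $A\subseteq T_1\setminus Z$ and $B\subseteq T_2\setminus Z$. ∎

## B CONSTRUCTING GLOBALLY COMPATIBLE MECHANISMS

In this section $G^+$ is loop-confounded. We also allow *partial* loop systems, whose kernels have total mass at most 1. Definition 2.9 applies to them unchanged.

The *defect* $\Lambda(K)$ is the maximum of $K_C(x)/\prod_SK_S(x)^{w_S}$ over all loops $C$, all $x$ with $K_C(x)>0$, and all fractional partitions $w$ of $C$ into proper sub-loops. It is 0 if there are none. The *size* $L(K)$ is the number of distinct vectors $(K_S(x))_S$ as $x$ varies. Both quantities are submultiplicative under $\otimes$.

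**Lemma B.1.** *$B$ is a loop system with $\Lambda(B)\le\frac12$ and $L(B^{\otimes b})\le2^m$. Its positive values are at least $2^{-m}$, and all its kernels are positive when all bits are 0.*

*Proof.* Fix $C$, and suppose $B^C_S(x)>0$ and $S'\subseteq S$. If $S\supseteq C$, all bits agree, and strong connectivity of $C$ gives $B^C_{S'}(x)>0$.

Suppose $S\not\supseteq C$. A path that witnesses a 1 for $S$ carries only 1s, so its part from the last node outside $S'$ is a witness for $S'$. Conversely, a witness for $S'$ either starts outside $S$ or can be extended backwards to a witness for $S$. So again $B^C_{S'}(x)>0$.

On its support, $B^C_S$ equals $\frac12$ if $S\supseteq C$ and 1 otherwise. Since $\sum_{S\supseteq C}w_S\le1$, all ratios in the defect of $B^C$ are at most 1. For the loop $C$ itself they equal $\frac12$. Multiplying over $C$ gives $\Lambda(B)\le\frac12$. Each kernel of $B^{\otimes b}$ takes only one positive value, which bounds the size. The last two claims are immediate. ∎

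**Theorem B.2.** *Let $K$ be a partial loop system of size at most $L$. Let $0<\varepsilon\le\frac12$ and $\eta:=\varepsilon/(4m^2L)$. If $\Lambda(K)\le\eta^{d+1}$, then some mSCM with graph $G^+$ realises $K$ with error $\varepsilon$.*

Each loop will draw its output from a random list. A sub-loop can recognise the configurations that a larger loop might ask of it, and it gives them priority. The inequalities make these requests rare enough to leave room for the sub-loop's own kernel.

*Proof.* Write $y=(x,i)$ for configurations without $\dagger$, and put $\tilde K_S(y):=K_S(x)N^{-|S|}$. All asymptotics refer to $N\to\infty$ with $K$ and $\varepsilon$ fixed, and are uniform in $y$.

**Step 1: layers.** A *layer* $\ell$ consists of a loop $C=C_\ell$ and a vector $(\kappa_S)_{S\subseteq C}=(K_S(x))_{S\subseteq C}$ attained at some $x$ with $K_C(x)>0$. Here $S$ ranges over loops. All $\kappa_S$ are positive, and there are at most $mL$ layers.

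For each layer there is $\lambda\in\mathbb R^C$ with
$$\lambda(C)\ge\log(\kappa_C/\eta),\qquad \lambda(S)\le\log(\eta\kappa_S)\ \text{ for all loops $S\subsetneq C$ detached in $C$}.\tag{2}$$
To see this, maximise $\lambda(C)$ subject to the second group of constraints. This program is feasible. If it is unbounded, we are done. Otherwise, by duality, there is a fractional partition $w$ of $C$ into proper sub-loops such that its value is
$$\sum_Sw_S\log(\eta\kappa_S)\ge d\log\eta+\log\kappa_C-\log\Lambda(K)\ge\log(\kappa_C/\eta).$$

**Step 2: latent variables.** A layer $\ell$ with loop $C$ has two kinds of *tests*.

- Each node $v\in C$ is a test with scope $\{v\}\cup\partial\{v\}$ and success probability $2^{\lambda_v}N^{-1+k_v/(2d)}$, where $k_v$ counts the edges $\leftrightarrow$ from $v$ into $C$. This probability is $O(N^{-1/2})$.
- Each edge $a\leftrightarrow b$ inside $C$ is a test with scope $\{a,b\}$ and success probability $N^{-1/d}$.

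Toss an independent coin for every layer, every test, and every configuration on the scope of that test. Store the coins of a node test in one of the node's latent parents, and those of an edge test in a common latent parent of its ends. For each loop $S$, store two further independent uniform variables in a latent parent of $S$. They serve the random choices in Step 3.

A test *belongs to* $D\subseteq C$ if it is a node of $D$ or an edge with an end in $D$. Its coins are then stored in a latent parent of $D$. Its scope lies in $\bar D$, because $G^+$ is loop-confounded. The success probabilities of the tests belonging to $D$ have product
$$\pi_\ell(D)=2^{\lambda(D)}N^{-|D|-k/(2d)},$$
where $k$ counts the edges $\leftrightarrow$ between $D$ and $C\setminus D$. For large $N$ we therefore have
$$\pi_\ell(C)\ge\eta^{-1}\kappa_CN^{-|C|},\qquad \pi_\ell(S)\le\eta\kappa_SN^{-|S|}\ \text{ for all loops }S\subsetneq C.\tag{3}$$
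For $C$ and for detached $S$ this is (2). For the other loops it holds because $k\ge1$.

**Step 3: mechanisms.** Let $S\subseteq C_\ell$ be a loop and $y=(x,i)$ a configuration on $\bar S$. We say that $y$ *fits* $\ell$ on $S$ if $K_{S'}(x)=\kappa_{S'}$ for all loops $S'\subseteq S$. It *passes* $\ell$ on $S$ if, in addition, all tests of $\ell$ belonging to $S$ succeed at $y$. Passing on $S$ implies passing on every sub-loop.

- A *request* for $S$ is a configuration that passes, on $S$, some layer with $C_\ell\supsetneq S$.
- A *proposal* for $S$ is a configuration that passes, on $S$, a layer with $C_\ell=S$.
- A *rival* of $y$ at a loop $S'\subseteq S$ is a request $y'$ for $S'$ with $y'_{\partial S'}=y_{\partial S'}$ and $y'_{S'}\ne y_{S'}$.
- The configuration $y$ is *unopposed* if it has no rival at any loop $S'\subseteq S$, including $S$.

If $\tilde K_S(y)>0$, then $y$ fits exactly one layer $\ell$ with $C_\ell=S$. Its *weight* is $W(y):=\tilde K_S(y)/\pi_\ell(S)$, which is at most $\eta$ by (3).

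On an input $z$ without $\dagger$, the mechanism $g_S$ first holds a lottery among the proposals extending $z$, if there are any, with probabilities proportional to $W$. It then applies the following rules.

1. If an unopposed request $y$ extends $z$, return $y_S$. There is at most one, since two would be rivals.
2. Otherwise, if the lottery has an unopposed winner $y$, return $y_S$ with probability $a_S(y)$. This number is chosen in Step 6.

In all other cases, and on inputs containing $\dagger$, return $\dagger$ at all nodes of $S$. By Step 2, $g_S$ uses only its input and the latent parents of $S$.

**Step 4: global compatibility.** Let $S'\subsetneq S$ be loops. Suppose $g_S$ returns $\dagger$. By strong connectivity, $S'$ has a parent in $S\setminus S'$. So $g_{S'}$ receives $\dagger$ and returns it.

Suppose instead that $g_S$ returns $y_S$. Then $y$ is unopposed and passes a layer with $C_\ell\supseteq S\supsetneq S'$. Its restriction is thus an unopposed request for $S'$, and $g_{S'}$ returns $y_{S'}$ by rule 1. This holds for all latent values and all choices of the numbers $a_S(y)$.

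**Step 5: estimates.** Fix $S$ and $y$. If $\tilde K_S(y)=0$, then $y$ fits no layer and is never returned, as required. Otherwise let $F$ be the event that $y$ is a proposal. Then $\mathbb P(F)W(y)=\tilde K_S(y)$. Conditioning on $F$ fixes only coins located at restrictions of $y$, and leaves all other coins independent.

Consider a loop $S'\subseteq S$, a layer $\ell'$ with $C_{\ell'}\supseteq S'$, and a configuration $y'$ on $\bar{S'}$ that differs from $y$ exactly on a non-empty set $D\subseteq S'$. There are two cases.

(a) Suppose $D=S'$. The scope of every test belonging to $S'$ meets $D$. So the event that $y'$ passes $\ell'$ on $S'$ is independent of $F$.

(b) Suppose $D\ne S'$. By strong connectivity, some $v\in S'\setminus D$ has a parent in $D$. The test $v$ and all tests belonging to $D$ have scopes that meet $D$. Given $F$, the configuration $y'$ therefore passes with probability $O(N^{-|D|-1/2})$. There are $O(N^{|D|})$ such configurations. Summed over all $S'$, $\ell'$ and $D$, the expected number that pass is $o(1)$.

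We first count rivals. For fixed $S'$ and $\ell'$ with $C_{\ell'}\supsetneq S'$, (3) bounds the expected number of rivals of type (a) by $\eta\sum_{y'}\tilde K_{S'}(y')\le\eta$. There are at most $m^2L$ such pairs. Hence the event $O$ that $y$ is unopposed satisfies
$$\mathbb P(O\mid F)\ge1-\varepsilon/4-o(1).$$

Next let $\Sigma$ be the total weight of the proposals with input $y_{\partial S}$. Given $F$, the configuration $y$ contributes at most $\eta$. Each $y'$ of type (a) contributes $\tilde K_S(y')$ in expectation, and those of type (b) contribute $o(1)$ together. So
$$\mathbb E[\Sigma\mid F]\le1+\eta+o(1)\le1+\varepsilon/4+o(1).$$

By the Cauchy–Schwarz inequality, for large $N$,
$$\mathbb P(y\text{ wins and is unopposed})=\tilde K_S(y)\,\mathbb E\Big[\frac{1_O}{\Sigma}\,\Big|\,F\Big]\ge\tilde K_S(y)\frac{\mathbb P(O\mid F)^2}{\mathbb E[\Sigma\mid F]}\ge(1-\varepsilon)\tilde K_S(y).\tag{4}$$

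**Step 6: calibration.** The probability $q$ that $g_S$ returns $y_S$ on input $y_{\partial S}$ is an affine function of $a_S(y)$. It does not depend on any other of these numbers.

If $a_S(y)=0$, then $y$ can be returned only as a request. So (3) gives
$$q\le mL\eta\,\tilde K_S(y)\le(1-\varepsilon)\tilde K_S(y).$$
If $a_S(y)=1$, an unopposed winner $y$ is always returned, because any other request with the same input would be a rival. So $q\ge(1-\varepsilon)\tilde K_S(y)$ by (4). Some value $a_S(y)\in[0,1]$ therefore gives equality. ∎

*Proof of Theorem 2.10.* Assume statement 1, so that $\Lambda(K)\le1$. The values of $K^{\otimes n}$ depend only on the empirical distribution of the $n$ configurations. By Lemma B.1, the system $K^{\otimes n}\otimes B^{\otimes b}$ has defect at most $2^{-b}$ and size at most $L_n:=2^m(n+1)^{|\mathcal X_V|}$. Theorem B.2 applies with $\varepsilon=1/n$ and
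$$b_n:=\lceil(d+1)\log(4m^2nL_n)\rceil=O(\log n).$$

If the inequalities are strict, then $\Lambda(K)<1$ by compactness. Choose $c>0$ with $\Lambda(K)<2^{-c(d+1)}$. For large $n$, Theorem B.2 applies to $K^{\otimes n}$ with $\varepsilon=2^{-cn}$.

Conversely, assume statement 2. Apply Theorem 2.5 to the realising mSCM, at $n$ copies of $x$ with all shared bits 0. The powers of $N$ cancel because $\sum_Sw_S|S|=|C|$. This leaves
$$(1-1/n)\,2^{-mb_n}K_C(x)^n\le\prod_SK_S(x)^{nw_S}.$$
Take $n$-th roots and let $n\to\infty$. ∎

## C THE CORE CRITERION

*Proof of Theorem 2.12, part 1.* Put $c(S):=\mathbb E[-\log K_S(X)]=\nu(S)+\beta_M(S)$. This is finite because $K_S\ge K_V$. By (1) with $T=V$, every fractional partition of $V$ into loops satisfies $\sum_Sw_Sc(S)\le H(X_V)$. The components form one such partition.

By duality, the minimum of $r(V)$ subject to $r(S)\ge c(S)$ for all loops detached in $V$ is at most $H(X_V)$. Increase one coordinate of a minimiser until $r(V)=H(X_V)$. ∎

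*Proof of Theorem 2.12, part 2.* Throughout, "component" means a component of $V$.

**Step 1: factorization.** The chain rule along the components $C$ gives
$$H(X_V)\le\sum_C\nu(C)\le\sum_Cr(C)=H(X_V).$$
Hence $r(C)=\nu(C)$, and each $X_C$ is independent of the earlier components given $X_{\partial C}$. So $P=\prod_CP_C$, where $P_S(x):=P(x_S\mid x_{\partial S})$ is set to 0 on inputs of probability 0.

**Step 2: a partial loop system.** Let $k(S)$ count the edges $\leftrightarrow$ between $S$ and $V\setminus S$. Choose $R\ge0$ so large that $\rho(S):=r(S)+Rk(S)\ge\nu(S)$ for every loop $S$.

If $S$ is detached in a loop $T$, then every edge $\leftrightarrow$ leaving $S$ also leaves $T$. Every fractional partition of $T$ into loops therefore satisfies
$$\sum_Sw_S\rho(S)=\rho(T).\tag{5}$$

Put $t:=n^{2/3}$. Call $x\in\mathcal X_{\bar S}^n$ *$S$-typical* if $|\log P_{S'}^{\otimes n}(x)+n\nu(S')|\le t$ for all loops $S'\subseteq S$. By Chebyshev's inequality, a sample from $P^{\otimes n}$ is typical for all loops with probability tending to 1. Define
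$$K_S(x):=\begin{cases}0&\text{if $x$ is not $S$-typical},\\ P_S^{\otimes n}(x)&\text{if $x$ is $S$-typical and $S$ is a component},\\ 2^{-n\rho(S)-t}&\text{otherwise.}\end{cases}$$

Since $\rho\ge\nu$, we have $K_S\le P_S^{\otimes n}$. Typicality passes to sub-loops, so $K$ is a partial loop system. Its size is at most $(n+1)^{|\mathcal X_V|}$. On the support of $K_S$ we have $|\log K_S+n\rho(S)|\le t$, so (5) gives $\Lambda(K)\le2^{(d+1)t}$.

By Lemma B.1 and Theorem B.2, some mSCM $M_n$ realises $K\otimes B^{\otimes b}$ with error $1/n$, where $b=O(t)$.

**Step 3: the profile.** Let $\tilde X$ be the observed variables of $M_n$. Let $Y$ be obtained from $\tilde X$ by dropping the private noise, and $Y'$ by also dropping the shared bits. The symbol $\dagger$ is kept in both.

The law of $\tilde X$ is the product of the kernels of the components. So, given $Y$, the noise coordinates at the nodes without $\dagger$ are independent and uniform. For all $A\subseteq V$ this gives
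$$H(\tilde X_A)=H(Y_A)+\sum_{v\in A}\mathbb P(Y_v\ne\dagger)\log N.\tag{6}$$
The last term is additive in $A$, so $\tilde X$ and $Y$ have the same profile.

Let $j$ be the number of components. Summing out the shared bits gives $\mathbb P(Y'=x)=(1-1/n)^jP^{\otimes n}(x)$ for every $x$ that is typical for all loops. The total variation distance between the law of $Y'$ and $P^{\otimes n}$ thus tends to 0.

The variable $Y'$ has $2^{O(n)}$ states, and the shared bits have entropy $O(t)$. By the continuity bound for entropy,
$$H(Y_A)=nH(X_A)+o(n),\tag{7}$$
where $X\sim P$. This proves $\iota(M_n)/n\to\iota(P)$.

**Step 4: the bias.** If $S$ is a component, both $\beta_{M_n}(S)$ and $r(S)-\nu(S)$ vanish. Otherwise let $Q_S$ be the kernel of $S$ in $M_n$ with the private noise summed out. By (6) the terms in $\log N$ cancel, so
$$\beta_{M_n}(S)=\mathbb E[-\log Q_S(Y)]-H(Y_S\mid Y_{\partial S}).$$

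If the component containing $S$ returns $\dagger$, then $S$ receives $\dagger$ and $Q_S(Y)=1$. On the complementary event, whose probability tends to 1, we have $-\log Q_S(Y)=n\rho(S)+O(t)$. Together with (7) this gives $\beta_{M_n}(S)/n\to\rho(S)-\nu(S)$. For loops detached in $V$ we have $\rho(S)=r(S)$, which is the claim. ∎

*Proof of Corollary 2.13.* Part 1 follows from Theorem 2.12, since homogeneous linear inequalities are preserved under positive scaling and limits.

For part 2, first take a finite mSCM with graph $G^+$. Its observational law is the mean of the finite-dimensional vector $\mathbb P(X_V=\cdot\mid E_u)$. By Carathéodory's theorem, the law of $E_u$ can be replaced by a finitely supported one without changing this mean. Do so for each $u$ in turn. Declaring the latent nodes observed now gives a finite unconfounded mSCM. By Theorem 2.12, its distribution on $U\cup V$ has a non-empty core.

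Conversely, take a finite distribution on $U\cup V$ with non-empty core, and the unconfounded models $M_n$ from Theorem 2.12. Their variables at $U$ are independent. Declare these variables latent, and attach the exogenous noise of each $v\in V$ to one of its parents in $U$. This gives finite mSCMs with graph $G^+$ and unchanged laws on $V$. Their profiles, divided by $n$, converge to the profile of the given $V$-marginal. ∎
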